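\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\one}{\mathbf{1}}

\title{Kernelized Pairwise Learning with Dynamic Averaging:\\ A Counterexample and a Short Proof of a Corrected Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online pairwise learning, each new example is scored against all earlier ones. The AOGD algorithm of AlQuabeh, de Vazelhes and Gu replaces the earlier examples by their average and one stored example, and their main theorem asserts $O(\sqrt T)$ regret without independence assumptions. That theorem cannot be proved as stated, because it is false. We give a linearly separable stream on four points on which AOGD has linear regret for every choice of step sizes and sampling probability. We then change two steps of the algorithm, keeping the order of its time and memory costs, and give a short proof of the intended bound for the modified algorithm. At the kernel accuracy recommended by the authors we recover their inequality with its constants, in expectation over the sampling or, with a projection, at any prescribed confidence. The proof is a telescoping sum and two scalar tail bounds. It needs no smoothness, no bound on the variance of the data and no uniform convergence.
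\end{abstract}

\section{Introduction}
AUC maximization, ranking and metric learning use losses defined on pairs of examples. On a stream of length $T$, online gradient descent over all pairs computes order $T^2$ gradients. This has motivated methods that keep only a summary of the past.

\citet{aogd} proposed one such method, Average Online Gradient Descent (AOGD). It maps inputs from $\mathcal X\subset\R^d$ to $D$ random Fourier features. In each round it takes a step of size $\eta$ against the average of the past, and then a step of size $\gamma$ against one stored example. Let the loss be convex, $G$-Lipschitz and $M$-smooth, let $\Gamma$ bound the variance of the data, and let $\sigma$ be the kernel width. Their Theorem 1 asserts that, for $\gamma=O(\Gamma M\eta)$, the regret satisfies
\begin{equation}\label{eq:claim}
\Reg\le GT\|w^*\|_1\epsilon+\frac{\|\bar w^*\|^2}{2\eta}+2\gamma G^2T
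\end{equation}
except with probability
\begin{equation}\label{eq:claimprob}
2^8\,\frac{\sigma\operatorname{Diam}(\mathcal X)}{\epsilon}\exp\Bigl(-\frac{D\epsilon^2}{4d+8}\Bigr).
\end{equation}
Here $w^*$ and $\bar w^*$ are the best models for the exact and the approximate kernel. The recommended choice is $\eta=\epsilon=T^{-1/2}$.

Our aim was a simpler proof of this statement. Since it is false, we refute it and prove a corrected version (Table~\ref{tab}).
\begin{itemize}
\item We show that AOGD can have linear regret under all the assumptions of its authors, however it is tuned (Theorem~\ref{th:span}). A better rule for drawing the stored example does not rescue the claim (Theorem~\ref{th:bias}).
\item We prove \eqref{eq:claim} for a modified algorithm when $\epsilon\le T^{-1/2}$, and a bound of order $T\epsilon+\sqrt T$ for larger $\epsilon$ (Theorem~\ref{th:main} and Remark~\ref{rem:compare}). The failure probability of the random features does not depend on the dimension or the diameter.
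\item For the unmodified algorithm, we give the terms that are missing from \eqref{eq:claim} (Proposition~\ref{prop}).
\end{itemize}
Section 2 fixes the setting and Section 3 describes both algorithms. Section 4 states the upper bounds, Section 5 credits earlier work, Section 6 gives the counterexamples, and Section 7 concludes. The appendix contains the remaining proofs.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\hline
Algorithm & Gradients per round & Memory & Regret\\ \hline
\citet{kar}, buffer size $s$ & $s$ & $O(sd)$ & $\tilde O(T/\sqrt s+\sqrt T)$\\
AOGD, as claimed & 2 & $O(D+d)$ & $O(T\epsilon+\sqrt T)$\\
AOGD, Theorem~\ref{th:span} & 2 & $O(D+d)$ & $\Omega(T)$\\
Algorithm~\ref{alg}, Theorem~\ref{th:main} & 2 & $O(D+d)$ & $O(T\epsilon+\sqrt T)$\\ \hline
\end{tabular}
\caption{All-pairs regret with limited memory. The first row concerns linear models. In the other rows $D=\Omega(d/\epsilon^2)$, and the storage of the Fourier frequencies is not counted.}
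\label{tab}
\end{table}

\section{Problem Setting}
The stream $z_t=(x_t,y_t)$, $1\le t\le T$, is arbitrary but fixed before the algorithm draws its randomness. A model $w$ gives each pair of inputs a score $w(x,x')$, and the loss is a function of the score and the labels:
\[
\ell(w,z,z')=\varphi_{y,y'}\bigl(w(x,x')\bigr)\ge0,\qquad
L_t(w)=\frac1{t-1}\sum_{i<t}\ell(w,z_t,z_i),\qquad F(w)=\sum_{t=2}^TL_t(w).
\]
This form of the loss is implicit in \citet{aogd}, who evaluate one loss on two spaces of linear models.

The first space is exact. Let $\mathcal G(x,x')=\E\cos(\omega^\top(x-x'))$ be a Gaussian kernel, where $\omega$ is a centered Gaussian vector. Then $\mathcal H$ is the reproducing kernel Hilbert space of
\begin{equation}\label{eq:k}
k\bigl((x_1,x_2),(x_1',x_2')\bigr)=\mathcal G(x_1,x_1')+\mathcal G(x_2,x_2')-\mathcal G(x_1,x_2')-\mathcal G(x_2,x_1').
\end{equation}
The second space is approximate. Draw independent copies $\omega_1,\dots,\omega_{D/2}$ of $\omega$ and form the unit vector
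\[
r(x)=\sqrt{2/D}\,\bigl[\cos(\omega_i^\top x),\sin(\omega_i^\top x)\bigr]_{i=1}^{D/2}.
\]
Then $\bar{\mathcal H}=\R^D$, with scores $w(x,x')=\langle w,r(x)-r(x')\rangle$. Its kernel $\hat k$ is \eqref{eq:k} with $\langle r(x),r(x')\rangle$ in place of $\mathcal G(x,x')$.

As in the original statement, $F$ is assumed to have a minimizer $w^*=\sum_{i\ne j}a^*_{ij}k_{(x_i,x_j)}$ in $\mathcal H$ and a minimizer $\bar w^*$ in $\bar{\mathcal H}$. We put $\|w^*\|_1=\sum_{i\ne j}|a^*_{ij}|$ and take $\bar w^*$ of least norm. The regret is $\Reg=\sum_{t=2}^TL_t(w_{t-1})-F(w^*)$.

\subsection{Assumptions}
\begin{assumption}[Lipschitz continuity]\label{a:lip}
Each $\varphi_{y,y'}$ is $(G/2)$-Lipschitz.
\end{assumption}
\begin{assumption}[Convexity]\label{a:cvx}
Each $\varphi_{y,y'}$ is convex and differentiable.
\end{assumption}
The largest possible value of $\|r(x)-r(x')\|$ is $2$. Assumption~\ref{a:lip} therefore says that $\ell(\cdot,z,z')$ is $G$-Lipschitz on $\bar{\mathcal H}$ for every draw of the frequencies. This remains true when $r(x')$ is replaced by an average of feature vectors.

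\section{Methodology}
Let $\bar z_t$ be the average, in feature space, of the examples before round $t$. \citet{aogd} average all of them in their pseudocode, and those with label different from $y_t$ in their proofs. Either convention is allowed below unless we specify one, and a step against an empty average is skipped. Let $\hat z_t$ be the stored example, and write $\bar\ell_t=\ell(\cdot,z_t,\bar z_t)$ and $\hat\ell_t=\ell(\cdot,z_t,\hat z_t)$. AOGD starts from $w_1=0$ and $\hat z_2=z_1$, and performs
\begin{equation}\label{eq:aogd}
w_t'=w_{t-1}-\eta\nabla\bar\ell_t(w_{t-1}),\qquad w_t=w_t'-\gamma\nabla\hat\ell_t(w_t').
\end{equation}
It then replaces the stored example by $z_t$ with probability $p$.

There are two obstacles to low regret, and we make one change for each.

First, the gradient at the average example is biased, and \eqref{eq:aogd} accumulates the bias. We start the second step from $w_{t-1}$ instead of $w_t'$. The average then only moves the point where the gradient is evaluated. Our analysis gains nothing from it, and $\eta=0$ is allowed.

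Second, one stored example cannot represent the past. However, the space taken by one feature vector holds about $D/d$ raw examples. We keep that many independent reservoir samples, which we call slots. We cut time into blocks and \emph{read each slot during one block only}. The slot being read is then independent of the model with which its block began. This is the fact that makes the proof short.

\begin{algorithm}[ht]
\caption{Corrected AOGD}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, number of features $D$, step sizes $\eta\ge0$ and $\gamma>0$, radius $\rho\in(0,\infty]$.
\STATE Draw the frequencies. Set $s=\lceil D/d\rceil$, $b=\lceil (T-1)/s\rceil$, $w_1=0$ and $S_1=\dots=S_s=z_1$.
\FOR{$t=2,\dots,T$}
\STATE Receive $z_t$ and let $\hat z_t=S_{\lceil (t-1)/b\rceil}$.
\STATE $w_t'=w_{t-1}-\eta\nabla\bar\ell_t(w_{t-1})$.
\STATE $w_t=\Pi_\rho\bigl(w_{t-1}-\gamma\nabla\hat\ell_t(w_t')\bigr)$.
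\STATE Update the average. Overwrite each slot by $z_t$, independently, with probability $1/t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $\Pi_\rho$ is the projection onto the ball $\|w\|\le\rho$. It is needed only for the tail bound, and $\rho=\infty$ removes it. The slots take $O(D+d)$ memory and $O(D+d)$ update time per round. Each round evaluates two gradients, as in AOGD, and evaluates $r$ twice instead of once.

\section{Regret Analysis}
For any $u\in\bar{\mathcal H}$, the regret splits into a learning term and an approximation term:
\begin{equation}\label{eq:split}
\Reg=\underbrace{\sum_{t=2}^TL_t(w_{t-1})-F(u)}_{T_1(u)}+\underbrace{F(u)-F(w^*)}_{T_2(u)}.
\end{equation}
Theorem~\ref{th:learn} bounds the first and Theorem~\ref{th:rff} the second. Together they give the corrected main theorem. We write $\E_S$ and $\Pr_S$ for expectation and probability over the slots, with the frequencies fixed.

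\begin{theorem}\label{th:main}
Let Assumptions \ref{a:lip} and \ref{a:cvx} hold, and run Algorithm~\ref{alg} with $\gamma\ge2\eta$ and $\rho\ge2\|w^*\|_1$. For $\epsilon>0$ put
\[
B=GT\|w^*\|_1\epsilon+\frac{\min\{\|\bar w^*\|,\,2\|w^*\|_1\}^2}{2\gamma}+\Bigl(b+\frac12\Bigr)\gamma G^2T.
\]
With probability at least $1-2\exp(-D\epsilon^2/(4\epsilon+8))$ over the frequencies, we have $\E_S\Reg\le B$ and
\[
\Pr\nolimits_S\Bigl(\Reg>B+\rho G\sqrt{8bT\log(1/\delta)}\Bigr)\le\delta\qquad\text{for all }\delta\in(0,1).
\]
\end{theorem}
\begin{proof}
Let $u$ be the shorter of $\bar w^*$ and the vector $\tilde w$ of Theorem~\ref{th:rff}. Then $u$ does not depend on the slots, $\|u\|\le\min\{\|\bar w^*\|,2\|w^*\|_1\}\le\rho$, and $F(u)\le F(\tilde w)$. Apply Theorems \ref{th:learn} and \ref{th:rff} to \eqref{eq:split}.
\end{proof}

\begin{remark}[Comparison with the original claim]\label{rem:compare}
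Let $\epsilon\le\min\{1,\sigma\operatorname{Diam}(\mathcal X)\}$. Our failure probability over the frequencies is then smaller than \eqref{eq:claimprob}. The original claim has content only if \eqref{eq:claimprob} is below $1$. This forces $D\epsilon^2>16d$, and hence
\[
b\le1+Td/D\le1+T\epsilon^2/16 .
\]
If $\epsilon\le T^{-1/2}$, it follows that $b=1$, so $B+\frac12\gamma G^2T$ is at most the right side of \eqref{eq:claim}. Thus \eqref{eq:claim} holds with its stated constants in expectation over the slots. It holds with probability $1-\delta$ over the slots once $\gamma\ge(\rho/G)\sqrt{32\log(1/\delta)/T}$, which is of the recommended order $T^{-1/2}$. In this range $D>dT$, so neither algorithm uses less memory than the raw stream.

For larger $\epsilon$, we have $\sqrt{bT}\le\sqrt T+T\epsilon/4$, and the choice $\gamma=\|w^*\|_1/(G\sqrt{bT})$ gives
\[
B\le2GT\|w^*\|_1\epsilon+4G\|w^*\|_1\sqrt T .
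\]
\end{remark}

\subsection{Regret in the Approximated Space}
In this subsection the frequencies are fixed.

\begin{theorem}\label{th:learn}
Let Assumptions \ref{a:lip} and \ref{a:cvx} hold and let $\gamma\ge2\eta$. For every fixed $u\in\bar{\mathcal H}$ with $\|u\|\le\rho$, Algorithm~\ref{alg} satisfies
\[
T_1(u)\le\frac{\|u\|^2}{2\gamma}+\Bigl(b+\frac12\Bigr)\gamma G^2T+X,
\]
where $\E_SX=0$ and $\Pr_S(X>x)\le\exp(-x^2/(8\rho^2G^2bT))$ for all $x>0$.
\end{theorem}

For the unmodified algorithm, telescoping leaves a remainder. Let $g_t=L_t-\bar\ell_t$ be the error made by averaging the examples.

\begin{proposition}\label{prop}
Let Assumptions \ref{a:lip} and \ref{a:cvx} hold and let $\eta>0$. For every $u\in\bar{\mathcal H}$ and every choice of stored examples, the iteration \eqref{eq:aogd} satisfies
\[
T_1(u)\le\frac{\|u\|^2}{2\eta}+\frac{\eta^2+\gamma^2}{2\eta}G^2T+\sum_{t=2}^T\Bigl[g_t(w_{t-1})-g_t(u)+\frac\gamma\eta\hat\ell_t(u)\Bigr].
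\]
\end{proposition}

For $\eta/3\le\gamma\le3\eta$ the middle term is at most $2\gamma G^2T$. By Theorem~\ref{th:rff}, AOGD then satisfies \eqref{eq:claim} once the last sum, at $u=\bar w^*$, is added to the right side.

The original proof loses this sum at the end of the proof of its Theorem 2. Step (d) there treats $\bar w^*$ as a minimizer of the single-pair loss $\hat\ell_t$. The final step cancels a positive bound on $g_t$ against a negative multiple of $\|\nabla\hat\ell_t(w_t')\|^2$, although this gradient can be zero.

\subsection{Approximation Error for Random Features}
The total loss depends only on a weighted average of the kernel errors. It is therefore enough to control that average, and no bound on the largest error is needed.

\begin{theorem}\label{th:rff}
Let Assumption~\ref{a:lip} hold and put $\tilde w=\sum_{i\ne j}a^*_{ij}(r(x_i)-r(x_j))$. Then $\|\tilde w\|\le2\|w^*\|_1$. For each $\epsilon>0$, with probability at least $1-2\exp(-D\epsilon^2/(4\epsilon+8))$,
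\[
T_2(\bar w^*)\le T_2(\tilde w)\le GT\|w^*\|_1\epsilon .
\]
\end{theorem}

\begin{remark}\label{rem:kernel}
For any other kernel of the form $\E\cos(\omega^\top(x-x'))$, Theorems \ref{th:main} and \ref{th:rff} hold with failure probability $2\exp(-D\epsilon^2/16)$.
\end{remark}

\section{Related Work}
\citet{zhao} introduced reservoir sampling \citep{vitter} into online AUC maximization. \citet{kar} pointed out that the model depends on the buffer, so that a uniform buffer need not give an unbiased loss. Their work is the closest to Theorem~\ref{th:learn}. Our slots follow their RS-x replacement rule, and the rate $T/\sqrt s$ is theirs up to a logarithm. They read the whole buffer in every round and handle the dependence by uniform convergence. Reading one slot per block avoids that argument. Comparing an iterate with an earlier one in order to recover independence is a known device; see \citet{agarwal}. For iid data, \citet{yang} show that one stored example suffices.

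The telescoping argument is due to \citet{zinkevich}. Random Fourier features are due to \citet{rahimi}, and \eqref{eq:claimprob} is modeled on their uniform approximation bound. The comparator $\tilde w$ and the term $GT\|w^*\|_1\epsilon$ follow the pointwise analysis of \citet{lu}. The variance formula for Gaussian features, and its use in Bernstein's inequality, are from \citet{sutherland}, who also study averaged kernel errors. The decomposition \eqref{eq:split} is used for pairwise losses by \citet{vr} and \citet{aogd}. The former also treat buffers that are sampled afresh in each round, which corresponds to our case $b=1$. We know of no earlier refutation or correction of \eqref{eq:claim}.

\section{Counterexamples}
\subsection{Setup}
Take an isotropic Gaussian kernel on $\R^3$. Let $\mathcal X=\{q_0,q_1,q_2,q_3\}$ be the vertices of a regular tetrahedron, scaled so that $\mathcal G(q_i,q_j)=1/2$ for $i\ne j$. The labels are $\pm1$. We use the squared AUC loss, continued linearly so that it is Lipschitz:
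\[
\ell(w,z,z')=\begin{cases}h\bigl(1-y\,w(x,x')\bigr)&y\ne y',\\0&y=y',\end{cases}
\qquad
h(a)=\begin{cases}a^2/2&|a|\le1,\\|a|-1/2&|a|>1.\end{cases}
\]
All four assumptions of \citet{aogd} hold: the loss is convex, Lipschitz with $G=2$ and smooth with $M=4$, and the kernel is bounded. The variance of the data is bounded independently of $T$.

For $j=1,2,3$ let $\psi_j=r(q_0)-r(q_j)$, and let $\hat K$ be the Gram matrix of these vectors. It is an average of $D/2$ bounded iid matrices with mean $K=\frac12(I+\one\one^\top)$. By Chebyshev's inequality, the event
\[
\mathcal E=\{\|\hat K-K\|_{\rm op}\le0.01\}
\]
has probability $1-O(1/D)$. On $\mathcal E$, every eigenvalue of $\hat K$ is at least $0.49$.

\subsection{Results and Analysis}
In the first stream, a good model needs three directions and AOGD can move in only two.

\begin{theorem}\label{th:span}
Let $T=14n$. Present $n$, $2n$ and $4n$ negative examples at $q_1$, $q_2$ and $q_3$ respectively, followed by $7n$ positive examples at $q_0$. On $\mathcal E$, for all step sizes and all outcomes of the replacement coins, AOGD has
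\[
\Reg\ge T/5600,\qquad\text{while}\qquad\|w^*\|_1=3/2,\quad\|\bar w^*\|^2<7 .
\]
\end{theorem}

Now take $\eta=\epsilon=T^{-1/2}$, $D=T^2$ and any $\gamma=O(\eta)$. The right side of \eqref{eq:claim} is $O(\sqrt T)$ on $\mathcal E$, so \eqref{eq:claim} fails with probability tending to $1$. The claimed failure probability \eqref{eq:claimprob} tends to $0$. This refutes Theorem 1 of \citet{aogd}. It also refutes their Theorem 2, because $F(\bar w^*)=F(w^*)=0$ here. The proof applies equally with time-varying step sizes or $p$, with weight decay, with one stored example per class, or with only the first of our two changes.

In the second stream, the average pushes the model past the optimum, and no choice of past examples brings it back. So our second change is not sufficient alone either.

\begin{theorem}\label{th:bias}
Let $T=4n$. Present $n$ negative examples at each of $q_0$ and $q_1$, followed by $2n$ positive examples at $q_0$. Run \eqref{eq:aogd} with the opposite-class average, $\eta=T^{-1/2}$ and $0\le\gamma\le C\eta$. Let $\hat z_t\in\{z_1,\dots,z_{t-1}\}$ be chosen by any rule. On $\mathcal E$, for $T$ large in terms of $C$,
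\[
\Reg\ge\frac{T}{512(1+4C)^2},\qquad\text{while}\qquad\|w^*\|_1=1,\quad\|\bar w^*\|^2<2 .
\]
\end{theorem}

\section{Conclusion}
The regret bound stated for AOGD is false, and for that algorithm we can prove it only with the remainder in Proposition~\ref{prop}. The intended bound holds, by an elementary argument, once the averaging step no longer accumulates and the memory of one feature vector is spent on raw examples. This guarantee concerns streams fixed in advance. We make no claim about streams that react to the algorithm's randomness.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{th:learn}}
Block $j$ consists of the at most $b$ consecutive rounds that read slot $j$. Let $o_j$ be the model held when this block begins. For a round $t$ of block $j$, put $v_t=\nabla\hat\ell_t(w_t')$ and
\[
\xi_t=\bigl[L_t(o_j)-L_t(u)\bigr]-\bigl[\hat\ell_t(o_j)-\hat\ell_t(u)\bigr],
\]
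and let $X=\sum_{t=2}^T\xi_t$. If $i$ rounds of the block precede $t$, then $\|w_{t-1}-o_j\|\le i\gamma G$. Also $\|w_t'-w_{t-1}\|\le\eta G$. Therefore
\begin{align*}
L_t(w_{t-1})-L_t(u)-\xi_t
&\le\hat\ell_t(w_t')-\hat\ell_t(u)+(2i\gamma+\eta)G^2\\
&\le\langle v_t,w_{t-1}-u\rangle+(2i\gamma+2\eta)G^2\\
&\le\frac{\|w_{t-1}-u\|^2-\|w_t-u\|^2}{2\gamma}+\Bigl(2i+\frac32\Bigr)\gamma G^2 .
\end{align*}
The first line uses that $L_t$ and $\hat\ell_t$ are $G$-Lipschitz. The second uses convexity at $w_t'$ and $\|v_t\|\le G$. The third expands $\|w_t-u\|^2\le\|w_{t-1}-\gamma v_t-u\|^2$ and uses $2\eta\le\gamma$. On each block the average of $2i$ is at most $b-1$, so summing over $t$ gives the stated inequality.

It remains to bound $X$. At the start of round $t$, a slot holds the example with index $l<t$ with probability $\frac1l\prod_{l<\tau<t}(1-\frac1\tau)=\frac1{t-1}$. Condition on all coins of slots $1,\dots,j-1$. This fixes $o_j$ and all earlier blocks, and leaves the law of slot $j$ unchanged. Hence every $\xi_t$ in block $j$ has conditional mean zero. The block sums of the $\xi_t$ are thus martingale differences, and $\E_SX=0$.

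Finally, $|\hat\ell_t(o_j)-\hat\ell_t(u)|\le2\rho G$. So the sum over a block of $b_j$ rounds lies, conditionally, in an interval of length $c_j=4\rho Gb_j$. For such martingale differences the Azuma--Hoeffding inequality states that $\Pr_S(X>x)\le\exp(-2x^2/\sum_jc_j^2)$. Here $\sum_jc_j^2\le16\rho^2G^2bT$. \qed

\section{Proof of Theorem \ref{th:rff}}
The norm bound follows from $\|r(x)\|=1$, and $T_2(\bar w^*)\le T_2(\tilde w)$ holds by the definition of $\bar w^*$. We may assume $\|w^*\|_1>0$. Write $\Delta=\hat k-k$. By Assumption~\ref{a:lip},
\[
T_2(\tilde w)\le\frac G2\sum_{t=2}^T\frac1{t-1}\sum_{l<t}\sum_{i\ne j}|a^*_{ij}|\,\bigl|\Delta\bigl((x_i,x_j),(x_t,x_l)\bigr)\bigr|=\frac G2(T-1)\|w^*\|_1A,
\]
where $A$ is a convex combination, with nonrandom weights, of values of $|\Delta|$. It suffices to bound $\Pr(A>2\epsilon)$.

Each value of $\Delta$ is the mean of $m=D/2$ independent copies of a variable $Y$, which is a signed sum of four cosines minus its expectation. That expectation lies in $[-2,2]$, so $|Y|\le6$. If a cosine of a centered Gaussian has mean $\kappa$, its variance is $\frac12(1+\kappa^4)-\kappa^2\le\frac12$. Hence $\E Y^2\le8$. Since $i!\ge2\cdot3^{i-2}$ for $i\ge2$, we get, for $0<\lambda<1/2$,
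\begin{equation}\label{eq:mgf}
\E e^{\pm\lambda Y}\le1+\sum_{i\ge2}\frac{8\cdot6^{i-2}\lambda^i}{i!}\le\exp\Bigl(\frac{4\lambda^2}{1-2\lambda}\Bigr).
\end{equation}
Markov's inequality, convexity of the exponential and $e^{|a|}\le e^a+e^{-a}$ now give
\[
\Pr(A>2\epsilon)\le e^{-2m\lambda\epsilon}\,\E e^{m\lambda A}\le2\exp\Bigl(\frac{4m\lambda^2}{1-2\lambda}-2m\lambda\epsilon\Bigr).
\]
At $\lambda=\epsilon/(2\epsilon+4)$ the right side equals $2\exp(-D\epsilon^2/(4\epsilon+8))$. \qed

\medskip
For Remark~\ref{rem:kernel}, note that $Y$ always lies in an interval of length $8$. Replace \eqref{eq:mgf} by Hoeffding's bound $\E e^{\pm\lambda Y}\le e^{8\lambda^2}$ and take $\lambda=\epsilon/8$.

\section{Proof of Proposition \ref{prop}}
Set $\bar\ell_t=0$ when the first step is skipped. Expanding squares in \eqref{eq:aogd} and using convexity,
\begin{align*}
2\eta\bigl[\bar\ell_t(w_{t-1})-\bar\ell_t(u)\bigr]&\le\|w_{t-1}-u\|^2-\|w_t'-u\|^2+\eta^2G^2,\\
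2\gamma\bigl[\hat\ell_t(w_t')-\hat\ell_t(u)\bigr]&\le\|w_t'-u\|^2-\|w_t-u\|^2+\gamma^2G^2 .
\end{align*}
Add the two lines, sum over $t$ and divide by $2\eta$. Then use $\hat\ell_t(w_t')\ge0$ and $\bar\ell_t=L_t-g_t$. \qed

\section{Proof of Theorem \ref{th:span}}
Let $c^*=\frac12\one$, so that $Kc^*=\one$. The model $w^*=\frac12\sum_{j=1}^3k_{(q_0,q_j)}$ gives score $1$ to each pair $(q_0,q_j)$. Hence $F(w^*)=0$ and $\|w^*\|_1=3/2$. On $\mathcal E$, the shortest vector of $\bar{\mathcal H}$ with these scores has squared norm $\one^\top\hat K^{-1}\one\le3/0.49<7$.

In the first half of the stream all labels agree, so the model stays at $0$. Let $q_J$ be the input stored at the end of this half. In the second half, under either convention for the average, $\nabla\bar\ell_t$ is a multiple of $\psi_1+2\psi_2+4\psi_3$. The stored example is either still the negative one at $q_J$ or a positive one, so $\nabla\hat\ell_t$ is a multiple of $\psi_J$, possibly zero. Every iterate therefore has the form
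\[
w=\sum_{j=1}^3c_j\psi_j,\qquad c\in\operatorname{span}\{(1,2,4),\,e_J\},
\]
where $e_J$ is the $J$th coordinate vector. Of the two coordinates of $c$ other than $J$, one is $\nu$ times the other, with $\nu\in\{2,4\}$. Both of these coordinates of $c^*$ equal $1/2$. Thus
\[
\|c-c^*\|\ge\frac{\nu-1}{2\sqrt{1+\nu^2}}\ge\frac1{\sqrt{20}} .
\]
The scores $w(q_0,q_j)$ form the vector $\hat Kc$, and
\[
\|\hat Kc-\one\|\ge\|\hat K(c-c^*)\|-\|(\hat K-K)c^*\|\ge\frac{0.49}{\sqrt{20}}-\frac{0.01\sqrt3}{2}>\frac1{10}.
\]
Since $h(a)\ge\frac12\min\{a^2,1\}$, it follows that $\sum_jh(1-w(q_0,q_j))\ge1/200$. For each of the $T/2$ rounds of the second half,
\[
L_t(w_{t-1})=\frac n{t-1}\sum_{j=1}^32^{j-1}h\bigl(1-w_{t-1}(q_0,q_j)\bigr)\ge\frac1{14}\cdot\frac1{200}.
\]
Summing gives $\Reg\ge T/5600$. \qed

\section{Proof of Theorem \ref{th:bias}}
Write $\theta=w(q_0,q_1)-1$. In the first half of the stream $L_t=0$, and in the second half
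\[
L_t(w)=\frac n{t-1}\bigl[h(1)+h(\theta)\bigr].
\]
So $w^*=k_{(q_0,q_1)}$ and $\bar w^*=\psi_1/\hat K_{11}$ minimize every $L_t$, and their norms are as stated. Every round contributes nonnegative regret. A round of the second half with $|\theta|\le1$ contributes at least $\theta^2/8$.

Put $\alpha=\eta\hat K_{11}/4$ and $\beta=\gamma\hat K_{11}\le4C\alpha$, and take $T$ so large that $\alpha+\beta\le1/2$. The second half starts at $\theta=-1$. In this half $\bar\ell_t(w)=h((1-\theta)/2)$, and $\hat\ell_t(w)$ is either $h(\theta)$ or a constant. For $\theta\in[-1,1]$, the two steps of \eqref{eq:aogd} are therefore
\[
\theta'=\theta+\alpha(1-\theta),\qquad\theta^+\in\{\theta',\,(1-\beta)\theta'\},
\]
and both preserve $[-1,1]$.

While $\theta<0$, a round either makes $\theta$ nonnegative or increases it by at least $\alpha$. So $\theta\ge0$ after at most $\lceil1/\alpha\rceil$ rounds. From then on,
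\[
\theta^+\ge(1-\alpha-\beta)\theta+\alpha/2 .
\]
Since $(1-\alpha-\beta)^{\lceil1/\alpha\rceil}\le1/2$, after $\lceil1/\alpha\rceil$ further rounds, and at all later times,
\[
\theta\ge\frac{\alpha}{4(\alpha+\beta)}\ge\frac1{4(1+4C)} .
\]
As $1/\alpha=O(\sqrt T)$, this holds in at least $T/4$ rounds when $T$ is large. Each of them contributes at least $1/(128(1+4C)^2)$ to the regret. \qed

\end{document}
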